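\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\rk}{\mathrm{rk}}

\title{Anonymized Temporal Configuration Model:\\ A Sharp Threshold for Inference on Regular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the temporal configuration model of Le, Hambridge and Onnela, each edge survives a time step with probability $p$ and the other edges are rematched. Their estimators of $p$ track node identities between snapshots. We determine when the identities can be withheld, for networks in which all $N$ nodes have a fixed degree $d\ge3$ and self-loops and multi-edges are kept. If $1/(d-1)<p<1$, then $T+1$ unlabeled snapshots determine $p$ at the rate $(NT)^{-1/2}$, which is optimal even with labels; our estimator uses exhaustive search. If $p<1/(d-1)$ and $T$ is fixed, no estimator is consistent as $N\to\infty$, and the minimax error stays of order $T^{-1/2}$. In this regime the snapshots are asymptotically equivalent to their short cycle counts. The same dichotomy holds for estimating the SIR reproductive number.
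\end{abstract}

\section{Introduction}
A temporal network records who is in contact with whom at a sequence of times. Such a record contains the shape of the network at each time, and it also contains the identities that link one snapshot to the next. The identities are especially sensitive, because they allow a person to be followed over time. A natural precaution is to give every participant a fresh pseudonym in every snapshot. The analyst then sees each network in full, but only up to isomorphism.

Statistical methods for temporal networks usually rely on this missing link. Zhang, Moore and Newman \cite{zhang} estimate the rates at which edges appear and disappear between known nodes. Le, Hambridge and Onnela \cite{le} introduced the temporal configuration model (TCM), in which edges persist with probability $p$ and degrees are preserved. They estimate $p$ by the fraction of surviving edges. For $m$ edges and $T=o(m)$ steps, they obtain an error of order at most $m^{-1/2}T^{-1/2+\delta}$. Motivated in part by privacy, they ask how much temporal information is needed to recover the model. We ask how far their result extends when identities are withheld.

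The closest earlier work concerns testing whether two unlabeled Erd\H{o}s--R\'enyi graphs are correlated, in a model that also arose from privacy \cite{pg}. Wu, Xu and Yu \cite{wxy} proved impossibility results by a conditional second moment method. Ding and Du \cite{dd} gave a test based on dense common subgraphs, and Mao, Wu, Xu and Yu \cite{mwxy} gave one based on tree counts. Feng \cite{feng} showed that these two tests together reach the threshold: for graphs of constant mean degree $c$, testing with vanishing error is possible above correlation $\min\{1/c,\sqrt{\alpha}\}$ and impossible below it, where $\alpha\approx0.338$ is Otter's constant. These lower bounds factor a likelihood over node pairs, which fixed degrees do not allow. Correlated graphs with prescribed degree distributions appear in the message-passing study \cite{pssz}, and the overlap of two independent random regular graphs is studied in \cite{dm}. We know of no earlier determination of the threshold for correlated regular graphs.

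We study the TCM with constant persistence and common degree $d\ge3$, and show that the threshold is $p_c=1/(d-1)$. Below $p_c$, for any fixed number of snapshots, we identify the whole limiting experiment: it consists of independent Poisson autoregressions, one for each cycle length (Theorem \ref{thm:limit}). Its Fisher information is finite, so the factor $m^{-1/2}$ in the labeled rate is lost entirely (Theorem \ref{thm:below}). For $p_c<p<1$, we construct an estimator that attains the optimal labeled rate $(mT)^{-1/2}$ for every $T$, at a large computational cost (Theorem \ref{thm:above}). The main ingredient of the lower bound may be of separate interest. We show that the complete list of tree components of subcritical percolation on a random regular graph, taken up to isomorphism, is asymptotically independent of the graph (Proposition \ref{prop:forget}).

\section{Temporal Network Model}
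\subsection{Model Specification}

Fix $d\ge3$, let $dN$ be even, and write $m=dN/2$, $q=1-p$ and $p_c=1/(d-1)$. Each of $N$ nodes has $d$ stubs, and a network is a pairing of the $2m$ stubs. The initial network $G_0$ has the uniform law $\pi$. At step $t$, each edge of $G_{t-1}$ is \emph{retained} independently with probability $p$. The retained edges form a spanning subgraph $F_t$, and a uniform pairing of the freed stubs completes $F_t$ to $G_t$. This is Model 1 of \cite{le}. The edge counts in \cite{le} omit self-loops and multi-edges. We keep them, so that degrees are preserved exactly.

Write $[G]$ for the isomorphism class of a multigraph $G$. The data are $[G_0],\dots,[G_T]$, and $P_{N,p}$ is their law. For a closed interval $I$ of positive length, the minimax risk over estimators based on these data is
\[
\mathcal R_{N,T}(I)=\inf_{\hat p}\,\sup_{p\in I}E_p(\hat p-p)^2 .
\]

Given $F_t$, the networks $G_{t-1}$ and $G_t$ are independent uniform completions of $F_t$. The chain is therefore stationary and reversible. Each step commutes with relabeling, so $[G_0],[F_1],[G_1],[F_2],\dots$ is also a Markov chain.

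We write $v(H)$ and $e(H)$ for the numbers of nodes and edges of $H$, $\Law$ for a law, and $\TV$ for total variation distance. Positive constants $c,C$ may change from line to line and never depend on $N$ or $T$. Let $\xi_k(G)$ be the number of cycles of length $k$, where a self-loop has length $1$ and two parallel edges form a cycle of length $2$. Put $\xi_{\le L}=(\xi_1,\dots,\xi_L)$ and $\lambda_k=(d-1)^k/(2k)$.

Under $\pi$, a fixed multigraph $H$ has $O(N^{v(H)-e(H)})$ copies in expectation. Hence there are $O_p(1)$ cycles of any fixed length, and with high probability no connected subgraph of bounded size contains two cycles. In particular, for each fixed radius, all but $O_p(1)$ nodes have the same neighborhood as the root of the infinite $d$-regular tree.

We begin with two facts about the dynamics. The first is a two-snapshot form of the classical Poisson limit \cite{bollobas}.

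\begin{lemma}\label{lem:cycles}
Fix $L$ and let the persistence probability tend to $p<1$ as $N\to\infty$. The pairs $(\xi_k(G_0),\xi_k(G_1))$, $k\le L$, converge jointly in law to $(A_k+B_k,A_k'+B_k)$. Here all variables are independent, $B_k\sim\Poi(\lambda_kp^k)$ and $A_k,A_k'\sim\Poi(\lambda_k(1-p^k))$.
\end{lemma}
\textit{Proof:} Count separately the $k$-cycles of $F_1$, the other $k$-cycles of $G_0$, and the other $k$-cycles of $G_1$. We compute their joint factorial moments. Regard all of them as cycles in one multigraph whose edges are colored retained, broken or new. An edge that breaks and forms again appears twice.

At least $qm/2$ edges break, except with exponentially small probability. So any $j$ specified colored edges are present with probability $O(N^{-j})$. Distinct cycles that are not all node-disjoint have more edges than nodes in their union, and such tuples contribute $O(1/N)$.

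For disjoint pairs of stubs, the probability that $i$ specified pairs are retained and $j$ others have specified colors among broken and new is $(1+o(1))p^iq^j(2m)^{-i-j}$. Indeed, a new edge requires two free stubs, which contributes $q^2$, and requires that they be paired, which contributes $1/(2mq)$. There are $(1+o(1))\lambda_k(2m)^k$ potential $k$-cycles. Summing over colorings gives the factorial moments of the stated independent Poisson variables. $\hfill\square$

A \emph{switch} of a network is its image under a transposition of two stubs. It replaces at most two edges.

\begin{lemma}\label{lem:time}
For $p<1$ and any real function $S$ of two networks,
\[
\Var\Big(\frac1T\sum_{t=1}^TS(G_{t-1},G_t)\Big)\le\frac{3\,\Var\, S(G_0,G_1)}{q^2T}.
\]
\end{lemma}
\textit{Proof:} Let $G'=\sigma G\neq G$ for a transposition $\sigma$. Applying $\sigma$ to a step from $G$ gives a step from $G'$, and the results are at most one switch apart. With probability $q^2$ both transposed stubs are freed, and then we can make the results equal instead. Thus the transition operator multiplies Lipschitz constants in the switch metric by at most $1-q^2$. Applying this to an eigenfunction shows that every nontrivial eigenvalue has modulus at most $1-q^2$; this is Chen's argument \cite[Theorem 13.1]{lp}. By reversibility and the Markov property, summands $j\ge1$ steps apart have covariance at most $(1-q^2)^{j-1}\Var\,S(G_0,G_1)$. Summing over $j$ gives the bound. $\hfill\square$

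\subsection{Inference Below the Threshold}

Everything that passes from $[G_0]$ to $[G_1]$ passes through $[F_1]$. We show that $[F_1]$ remembers only the short cycle counts of $G_0$. Write $G=G_0$ and $F=F_1$, and assume $0<p<p_c$ until Theorem \ref{thm:limit}.

Let $M$ be the size of the root component when edges of the $d$-regular tree are retained with probability $p$. In any multigraph of maximum degree at most $d$, the size of the retained component of a given node is stochastically dominated by $M$. Since $p<p_c$, we can fix $a>0$ with $Ee^{3aM}<\infty$.

Let $\mathcal T$ be the set of unlabeled trees with at least two nodes and maximum degree at most $d$. Let $Y=(Y_\tau)_{\tau\in\mathcal T}$ count the components of $F$ of each type. It takes values in the group $\mathbb Y$ of finitely supported integer vectors indexed by $\mathcal T$. Put $\mu_G=\Law(Y\mid G)$. If $F^\circ$ is the union of the components of $F$ that contain a cycle, then $(Y,[F^\circ])$ determines $[F]$.

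Our first lemma says that a sum of local terms, each with exponential decay, stays within $O(1)$ of a deterministic value. Below, $H$ ranges over isomorphism classes of connected multigraphs of maximum degree at most $d$, and $U$ ranges over connected node sets. Let $n_H(G)$ be the number of sets $U$ whose induced subgraph $G[U]$ is isomorphic to $H$.

\begin{lemma}\label{lem:average}
Let $\psi(H)$ take values in a normed space. Suppose that for every finite $d$-regular multigraph $\tilde G$ and each of its nodes $x$,
\begin{equation}\label{eq:local}
\sum_{U\ni x}\|\psi(\tilde G[U])\|\,e^{a|U|}\le\eta .
\end{equation}
There are numbers $t_H$, depending only on $H$ and $d$ and equal to zero unless $H$ is a tree, such that for all $N$ and $s$,
\[
\sum_{v(H)=s}\|\psi(H)\|\;E|n_H(G)-Nt_H|\le C\eta s^2e^{-as}.
\]
The constant $C$ depends only on $d$.
\end{lemma}
\textit{Proof:} Let $G^{(n)}$ be a uniform network on $n$ nodes. Summing (\ref{eq:local}) over $x$ gives
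\begin{equation}\label{eq:anysize}
\sum_{v(H)=s}\|\psi(H)\|\,En_H(G^{(n)})\le n\eta e^{-as}.
\end{equation}
Suppose $H$ has $s$ nodes and $j$ edges, so that $\ell=ds-2j$ stubs leave it. Let $s!\,c_H$ be the number of partial pairings on $s$ given nodes that form a copy of $H$. Writing $(n)_s$ for the falling factorial, for $n\ge4s$ we have
\begin{equation}\label{eq:count}
En_H(G^{(n)})=\frac{c_H\,(n)_s\,(d(n-s))_\ell}{\prod_{i=0}^{j+\ell-1}(dn-1-2i)}=c_Hd^{-j}n^{s-j}e^{O(s^2/n)},
\end{equation}
with an implied constant depending only on $d$.

If $H$ is a tree, put $t_H=c_Hd^{1-s}$; here $c_H=\prod_x(d)_{\deg x}/|\mathrm{Aut}(H)|$. Place a root of $H$ in $G$, and at each successive node choose distinct unused stubs leading to its children. There are $Nt_H|\mathrm{Aut}(H)|$ such choices, and they include all embeddings. So $n_H(G)\le Nt_H$ always, and
\[
E|n_H(G)-Nt_H|=Nt_H-En_H(G)\le Cs^2t_H .
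\]
This follows from (\ref{eq:count}) if $N\ge4s$ and is immediate otherwise. Dividing (\ref{eq:anysize}) by $n$ and letting $n\to\infty$ gives $\sum_{v(H)=s}\|\psi(H)\|t_H\le\eta e^{-as}$, which handles the trees.

If $H$ is not a tree, then $j\ge s$. We compare with a smaller network, of size $n=\min(N,4s^2)$. By (\ref{eq:count}), $En_H(G)\le C\,En_H(G^{(n)})$. Applying (\ref{eq:anysize}) with this $n$ finishes the proof. $\hfill\square$

Next we show that $Y$ is insensitive to bounded changes. Let $\mathcal E_L$ be the set of edges of $G$ with an endpoint within distance $L$ of a cycle of length at most $L$.

\begin{lemma}\label{lem:smooth}
For fixed $y\in\mathbb Y$ and fixed $L$, as $N\to\infty$,
\begin{enumerate}
\item[(i)] $E\,\TV\big(\Law(Y+y\mid G),\,\mu_G\big)\to0$;
\item[(ii)] $E\,\TV\big(\Law(Y,F\cap\mathcal E_L\mid G),\ \mu_G\otimes\Law(F\cap\mathcal E_L\mid G)\big)\to0$.
\end{enumerate}
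\end{lemma}
\textit{Proof:} Fix $K$. The set $\mathcal E_L$ has size $O_p(1)$, and all but $O_p(1)$ balls of radius $K$ are trees. With high probability we can therefore choose greedily, as a function of $G$, at least $c_KN$ induced copies of each $\tau\in\mathcal T$ with $v(\tau)\le K$. We take all copies at mutual distance at least $2$ and disjoint from the endpoints of $\mathcal E_L$.

Call a copy \emph{active} if all edges leaving it are broken and its own edges are either all retained or all broken. Given $G$, copies are active independently, with probability bounded below. So with high probability there are $N_\tau\ge c_K'N$ active copies of each type. Let $\mathcal G$ be generated by $G$, the set of active copies, and the states of all edges not inside an active copy. Given $\mathcal G$, the vector $Y$ is a constant plus independent variables
\[
\Bin\Big(N_\tau,\ \frac{p^{e(\tau)}}{p^{e(\tau)}+q^{e(\tau)}}\Big)
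\]
in the coordinates with $v(\tau)\le K$. A bounded shift in these coordinates changes this conditional law by $O(N^{-1/2})$ in total variation. Taking $K$ large enough to cover the support of $y$ proves (i).

For (ii), let $Y'$ be the vector of tree counts of $F\setminus\mathcal E_L$. Both $Y-Y'$ and $F\cap\mathcal E_L$ are $\mathcal G$-measurable. Suppose that $|\mathcal E_L|\le K$ and that every component of $F$ touching $\mathcal E_L$ has at most $K$ nodes. Then $Y-Y'$ is supported on trees with at most $K$ nodes and has $\ell^1$ norm at most $3K$. These conditions fail with probability at most $P(|\mathcal E_L|>K)+2KP(M>K)$, which tends to zero as $K\to\infty$, uniformly in $N$. Hence the conditional laws of $(Y,F\cap\mathcal E_L)$ and $(Y',F\cap\mathcal E_L)$ given $G$ are at expected distance $o(1)$. The second of these is a product law, and (ii) follows. $\hfill\square$

Total variation requires control of all tree types at once, including those that occur only a few times. For this purpose let $\mathbb A=\ell^1(\mathbb Y)$, a commutative Banach algebra under convolution. We identify $\nu\in\mathbb A$ with its Fourier series $\sum_y\nu(y)e^{i\theta\cdot y}$, where $\theta=(\theta_\tau)_{\tau\in\mathcal T}$, so that convolution becomes multiplication. Probability laws have norm $1$, and the norm of the difference of two laws is twice their total variation distance.

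We use the Koteck\'y--Preiss theorem \cite{kp} in the form of \cite[Proposition 5.3 and Theorem 5.4]{fv}. Consider finitely many polymers $S$ with complex weights $w(S)$ and a symmetric, reflexive incompatibility relation $\not\sim$. Let $Z$ be the sum of $\prod w(S)$ over all pairwise compatible families. Suppose that a positive function $\chi$ satisfies $\sum_{S'\not\sim S}|w(S')|e^{\chi(S')}\le\chi(S)$ for all $S$. Then
\begin{gather}
Z=\exp\Big(\sum_{n\ge1}\sum_{S_1,\dots,S_n}\varphi(S_1,\dots,S_n)\prod_{i=1}^nw(S_i)\Big),\label{eq:kp1}\\
\sum_{n\ge1}n\sum_{S_2,\dots,S_n}|\varphi(S_1,\dots,S_n)|\prod_{i=2}^n|w(S_i)|\le e^{\chi(S_1)}\quad\text{for every }S_1.\label{eq:kp2}
\end{gather}
The Ursell coefficient $\varphi$, which includes the factor $1/n!$, is symmetric. It depends only on the incompatibility graph of $S_1,\dots,S_n$ and vanishes unless that graph is connected.

\begin{lemma}\label{lem:expansion}
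For every $0<\eta\le a/(d+1)$ there are $K$ and $\varepsilon\in(0,1)$ with the following property. Let $u(H)\in\mathbb A$ satisfy $\|u(H)\|\le\varepsilon$ for $v(H)\le K$ and $\|u(H)\|\le2$ otherwise. Then there are $\psi(H)\in\mathbb A$ satisfying (\ref{eq:local}) such that, for every finite $d$-regular multigraph $G$,
\[
Z_G:=E\Big[\prod_{\Gamma}(1+u(\Gamma))\,\Big|\,G\Big]=\exp\Big(\sum_Hn_H(G)\psi(H)\Big).
\]
The product is over the components $\Gamma$ of the retained subgraph.
\end{lemma}
\textit{Proof:} Put $\rho(s)=\varepsilon e^{2as}$ for $s\le K$ and $\rho(s)=2e^{2as}$ for $s>K$. This function is increasing. Since $Ee^{3aM}<\infty$, we can choose $K$ and $\varepsilon$ so that
\begin{equation}\label{eq:rho}
E[\rho(M)e^{aM}]\le\eta .
\end{equation}

Expand the product defining $Z_G$. Each term corresponds to a node set $V$ that is a union of retained components, which means that all edges leaving $V$ are broken. Split $V$ into the connected components $S$ of $G[V]$. Disjoint sets of edges touch different $S$, so the expectation factors. Thus $Z_G$ is a polymer partition function. The polymers are the connected node sets, two are compatible when their distance is at least $2$, and
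\[
w(S)=q^{d|S|-2e(G[S])}\,E\prod_{\Gamma}u(\Gamma),
\]
where $\Gamma$ now ranges over the retained components of $G[S]$. This weight depends only on the isomorphism class of $G[S]$. We claim that
\begin{equation}\label{eq:weights}
\sum_{S\ni x}\|w(S)\|e^{2a|S|}\le\eta\quad\text{for every node }x.
\end{equation}

To see this, let $J$ be any multigraph of maximum degree at most $d$, and let $B$ be a set of its nodes. Define
\[
\Phi(J,B)=E\sum_V\prod_{\Gamma\subseteq V}\rho(v(\Gamma)).
\]
Here $V$ ranges over unions of retained components of $J$, including the empty one, such that every connected component of $J[V]$ meets $B$. We show that $\Phi(J,B)\le(1+\eta)^{|B|}$ by induction on $v(J)$. If $B$ is empty, then $\Phi=1$. Otherwise, reveal the retained component $\Gamma$ of one node of $B$. The edge states in $J-\Gamma$ are still independent with their original law. By induction, the sets $V$ avoiding $\Gamma$ contribute at most $(1+\eta)^{|B|-1}$. If $V$ contains $\Gamma$, every component of $J[V\setminus\Gamma]$ meets $B\setminus\Gamma$ or one of the at most $d\,v(\Gamma)$ neighbors of $\Gamma$. These sets contribute at most $\rho(v(\Gamma))(1+\eta)^{|B|-1+dv(\Gamma)}$. Since $(1+\eta)^d\le e^a$, stochastic domination and (\ref{eq:rho}) give
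\[
\Phi(J,B)\le(1+\eta)^{|B|-1}\big(1+E[\rho(M)e^{aM}]\big)\le(1+\eta)^{|B|}.
\]
The left side of (\ref{eq:weights}) is at most $\Phi(G,\{x\})-1$, which proves the claim.

At most $(d+1)|S|$ nodes are within distance $1$ of $S$. By (\ref{eq:weights}), the Koteck\'y--Preiss condition therefore holds for the scalar weights $\|w(S)\|e^{a|S|}$, with $\chi(S)=a|S|$. Let $\psi(G[U])$ be the sum of the terms in the exponent of (\ref{eq:kp1}), with the $\mathbb A$-valued weights $w$, for which $\bigcup S_i=U$. It depends only on the isomorphism class of $G[U]$. By symmetry and (\ref{eq:kp2}), these series converge absolutely in $\mathbb A$ and
\[
\sum_{U\ni x}\|\psi(G[U])\|e^{a|U|}\le\sum_{S_1\ni x}\|w(S_1)\|e^{2a|S_1|}\le\eta .
\]
Finally, (\ref{eq:kp1}) holds at each value of $\theta$, and hence in $\mathbb A$. $\hfill\square$

Cluster expansions have been used to isolate the effect of short cycles on partition functions of random regular graphs \cite{hjp}, and to prove local limit theorems \cite{dt}. Here we combine one with Wiener's classical device of modifying a Fourier series away from a zero to make its norm small.

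\begin{proposition}\label{prop:forget}
If $0<p<p_c$, then $E\,\TV(\mu_G,\Law(Y))\to0$ as $N\to\infty$.
\end{proposition}
\textit{Proof:} By convexity it suffices to show that $E\|\mu_G-\mu_{G'}\|\to0$ for an independent copy $G'$ of $G$. Fix $\eta$, and take $K$ and $\varepsilon$ from Lemma \ref{lem:expansion}.

Let $\omega$ be a smooth function equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For small $\delta>0$, put $g(z)=(e^{iz}-1)\omega(z/\delta)$ on $[-\pi,\pi]$. Both $g$ and $g'$ are bounded uniformly in $\delta$ and supported on an interval of length $4\delta$. By Cauchy--Schwarz and Parseval, the Fourier coefficients of $g$ have $\ell^1$ norm at most $C(\|g\|_2+\|g'\|_2)=O(\sqrt\delta)$. Fix $\delta$ so that this norm is at most $\varepsilon$. For $\tau\in\mathcal T$, set
\[
u(\tau)=g(\theta_\tau)\ \text{ if }v(\tau)\le K,\qquad u(\tau)=e^{i\theta_\tau}-1\ \text{ if }v(\tau)>K,
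\]
and set $u(H)=0$ for $H\notin\mathcal T$. Also let
\[
\kappa=\prod_{v(\tau)\le K}(1-|\theta_\tau|/\delta)_+ .
\]
A triangular function has nonnegative Fourier coefficients, so $\kappa$ is a probability law on $\mathbb Y$. It does not depend on $N$. At every $\theta$ where $\kappa\ne0$, we have $1+u(\tau)=e^{i\theta_\tau}$ for all $\tau$. Hence $\kappa\mu_G=\kappa Z_G$, and Lemma \ref{lem:expansion} gives
\[
\kappa\mu_G=\kappa\mu_{G'}\,e^{\Delta},\qquad\Delta=\sum_H\big(n_H(G)-n_H(G')\big)\psi(H).
\]
Both $\kappa\mu_G$ and $\kappa\mu_{G'}$ are probability laws, so
\[
\|\kappa\mu_G-\kappa\mu_{G'}\|\le\min\{2,e^{\|\Delta\|}-1\}\le2\|\Delta\|.
\]
By Lemma \ref{lem:average}, $E\|\Delta\|\le C\eta$, where $C$ depends only on $a$ and $d$. By Lemma \ref{lem:smooth}(i) and dominated convergence, $E\|\kappa\mu_G-\mu_G\|\to0$. Therefore $\limsup_NE\|\mu_G-\mu_{G'}\|\le2C\eta$, and $\eta$ can be taken arbitrarily small. $\hfill\square$

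We can now describe the limiting experiment. Let $Q_p$ be the law of independent Markov chains $(\zeta_{k,t})_{0\le t\le T}$, one for each $k\ge1$, with
\[
\zeta_{k,0}\sim\Poi(\lambda_k),\qquad\zeta_{k,t}=\Bin(\zeta_{k,t-1},p^k)+\Poi(\lambda_k(1-p^k)),
\]
where the two summands are independent. Given such an array, let $\Lambda_{N,L}$ draw $T+1$ networks independently, the one at time $t$ from $\pi$ conditioned on $\xi_k=\zeta_{k,t}$ for all $k\le L$, and return their isomorphism classes. If a condition is impossible, it is dropped. The kernel $\Lambda_{N,L}$ does not depend on $p$.

\begin{theorem}\label{thm:limit}
For fixed $d\ge3$, $T\ge1$ and $0\le p<p_c$,
\[
\lim_{L\to\infty}\limsup_{N\to\infty}\TV(P_{N,p},\,\Lambda_{N,L}Q_p)=0 .
\]
\end{theorem}
\textit{Proof:} Put $\epsilon_{N,L}=E\,\TV\big(\Law([F]\mid G),\Law([F]\mid\xi_{\le L}(G))\big)$. We first show that
\begin{equation}\label{eq:eps}
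\lim_{L\to\infty}\limsup_{N\to\infty}\epsilon_{N,L}=0 .
\end{equation}
This is trivial for $p=0$, so let $p>0$. Let $F^\circ_L$ consist of the components of $F^\circ$ with at most $L$ nodes. Apply Lemma \ref{lem:average}, taking $\psi(G[U])$ to be the probability that $U$ is the node set of a retained component, and $\eta=Ee^{aM}$. This gives
\[
P(F^\circ\ne F_L^\circ)\le C\sum_{s>L}s^2e^{-as}.
\]
The graph $F_L^\circ$ is determined by $F\cap\mathcal E_L$. With high probability, $\mathcal E_L$ is a disjoint union of cycles with complete trees attached, and its isomorphism class is determined by $\xi_{\le L}(G)$. On this event, $\Law([F_L^\circ]\mid G)$ is a function of $\xi_{\le L}(G)$. By Lemma \ref{lem:smooth}(ii) and Proposition \ref{prop:forget}, $\Law(Y,[F_L^\circ]\mid G)$ is within expected distance $o(1)$ of the product of this law with $\Law(Y)$. So $\Law([F]\mid G)$ is approximated by a function of $\xi_{\le L}(G)$, with expected error $P(F^\circ\ne F_L^\circ)+o(1)$. Replacing that function by the conditional average at most doubles the error. This proves (\ref{eq:eps}).

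Let $f$ be the density of $([G_0],[G_1])$ with respect to the product of its marginals. It is symmetric by reversibility. Let $E_1$ and $E_2$ average over the first and second argument, respectively, conditionally on its value of $\xi_{\le L}$. Since $[G_0],[F],[G_1]$ is a Markov chain, $\|f-E_1f\|_1\le2\epsilon_{N,L}$. By symmetry the same holds for $E_2$, so $\bar f=E_1E_2f$ satisfies $\|f-\bar f\|_1\le4\epsilon_{N,L}$. Both $f$ and $\bar f$ integrate to $1$ in either argument. Replacing one factor at a time gives
\[
\Big\|\prod_{t=1}^Tf(G_{t-1},G_t)-\prod_{t=1}^T\bar f(G_{t-1},G_t)\Big\|_{L^1(P_{N,0})}\le4T\epsilon_{N,L}.
\]
The first product is the density of $P_{N,p}$. Under the second, the counts $\xi_{\le L}(G_t)$ form a stationary Markov chain whose consecutive pairs have the law of $(\xi_{\le L}(G_0),\xi_{\le L}(G_1))$. Given these counts, the networks are drawn by $\Lambda_{N,L}$. By Lemma \ref{lem:cycles}, the probability mass function of this chain converges pointwise to that of the first $L$ chains of $Q_p$. Scheff\'e's lemma gives convergence in total variation, and (\ref{eq:eps}) completes the proof. $\hfill\square$

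\textit{Remark:} Conclusions in which short cycles account for a whole likelihood ratio are familiar from small subgraph conditioning \cite{rw,janson}. That method requires an exact second moment, which the argument above avoids.

\begin{theorem}\label{thm:below}
Fix $d\ge3$ and $T\ge1$. For all $p,p'\in[0,p_c)$, the laws $P_{N,p}$ and $P_{N,p'}$ are mutually contiguous, and
\begin{equation}\label{eq:tv}
\limsup_{N\to\infty}\TV(P_{N,p},P_{N,p'})\le\sqrt{3T}\,|p-p'|.
\end{equation}
For every closed interval $I\subset[0,p_c)$ of length $|I|>0$,
\[
\frac{|I|^2}{64\,T}\le\liminf_{N\to\infty}\mathcal R_{N,T}(I)\le\limsup_{N\to\infty}\mathcal R_{N,T}(I)\le\frac CT,
\]
where $C$ depends only on $d$.
\end{theorem}
\textit{Proof:} We bound the Fisher information of $Q_p$. Consider $(A+B,A'+B)$, where $B\sim\Poi(\lambda\alpha)$ and $A,A'\sim\Poi(\nu)$ are independent and $\nu=\lambda(1-\alpha)$. Its generating function is
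\[
\exp\{\lambda[(x-1)+(y-1)+\alpha(x-1)(y-1)]\}.
\]
Differentiating in $\alpha$ multiplies it by $\lambda(x-1)(y-1)$. Since $E[(A/\nu-1)x^A]=(x-1)Ex^A$, the score for $\alpha$ is the conditional expectation of $\lambda(A/\nu-1)(A'/\nu-1)$ given the pair. Its variance is at most $\lambda^2/\nu^2=(1-\alpha)^{-2}$.

The $k$th chain is stationary with a marginal law free of $\alpha=p^k$, and $\alpha\le1/2$. So its information about $\alpha$ is at most $4T$. The information about $p$ in the first $L$ chains is therefore at most
\[
4T\sum_{k\ge1}k^2p^{2k-2}=\frac{4T(1+p^2)}{(1-p^2)^3}<12T .
\]
By Cauchy--Schwarz, the derivative in $p$ of their probability mass function has $\ell^1$ norm at most $\sqrt{12T}$. Integrating from $p$ to $p'$ and applying Theorem \ref{thm:limit} gives (\ref{eq:tv}).

The same information bound shows that the squared Hellinger distance between the two laws of the $k$th chain is $O(T(p^k-p'^k)^2)$, which is summable. Both laws have full support, so $Q_p$ and $Q_{p'}$ are equivalent by Kakutani's theorem. Suppose that $P_{N,p}(D_N)\to0$ for some events $D_N$. By Theorem \ref{thm:limit}, the $Q_p$-mean of $\Lambda_{N,L}(D_N\mid\cdot)\in[0,1]$ tends to zero as $N\to\infty$ and then $L\to\infty$. By equivalence, so does its $Q_{p'}$-mean. Theorem \ref{thm:limit} then gives $P_{N,p'}(D_N)\to0$, which proves contiguity.

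For the lower bound on the risk, take $p,p'\in I$ at distance $h=|I|/(2\sqrt T)$. By (\ref{eq:tv}), their laws are at distance less than $1/2$ for large $N$. Under one of them, any estimator errs by at least $h/2$ with probability at least $1/4$. The risk is thus at least $h^2/16$.

For the upper bound, use the fraction of steps at which neither $G_{t-1}$ nor $G_t$ has a self-loop. By Lemma \ref{lem:cycles}, its mean converges to $e^{-\lambda_1(2-p)}$ uniformly on $I$. By Lemma \ref{lem:time}, its variance is at most $C/T$. Project it onto the range of $p\mapsto e^{-\lambda_1(2-p)}$ and apply the inverse map, which is Lipschitz. $\hfill\square$

\textit{Remark:} Models 2 and 3 of \cite{le} draw persistence probabilities from a distribution $W$, and reduce to the present model when $W$ is a point mass. Consistent estimation over all $W$ is therefore also impossible in those models from a fixed number of anonymized regular snapshots.

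\subsection{Inference Above the Threshold}

Above $p_c$, consecutive snapshots share a subgraph with many more edges than nodes. Define
\[
\Psi(G,G')=\frac1N\max\{e(H)-v(H):H\text{ is isomorphic to a subgraph of both }G\text{ and }G'\},
\]
where $H$ may be empty or disconnected. This statistic depends only on $[G]$ and $[G']$. It is a variant of the densest common subgraph statistic of Ding and Du \cite{dd}. Call a function of two networks \emph{stable} if a switch in either argument changes it by at most $2/N$. A switch removes at most two edges of $H$, so $\Psi$ is stable.

Let $\rk(F)$ be the cycle rank of $F$, that is, the number of edges outside a spanning forest.

\begin{lemma}\label{lem:stable}
If $S$ is stable, then $\Var\,S(G_0,G_1)\le C/N$, and $h(p)=E_pS(G_0,G_1)$ satisfies $|h''(p)|\le C\sqrt{N/(pq)}$ for $0<p<1$. Also $\Var\,\rk(F_1)\le CN$. The constants depend only on $d$.
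\end{lemma}
\textit{Proof:} Number the stubs, and let $G^*$ pair $2i-1$ with $2i$. For $i\le2m$, let $\sigma_i$ and $\sigma_i'$ independently transpose $i$ with a uniform element of $\{1,\dots,i\}$. Then $\sigma=\sigma_1\cdots\sigma_{2m}$ is a uniform permutation. Let $k$ be a sum of $m$ independent Bernoulli$(q)$ variables. We may take
\[
G_0=\sigma G^*,\qquad G_1=\sigma\sigma_1'\cdots\sigma_{2k}'G^*,
\]
with $F_1$ the image under $\sigma$ of the last $m-k$ pairs of $G^*$. Changing one of the $5m$ independent inputs changes each network by at most two switches, and changes $F_1$ by a bounded number of edges. The Efron--Stein inequality gives both variance bounds.

The same representation shows that $s_j=E[S\mid k=j]$ satisfies $|s_{j+1}-s_j|\le4/N$. We have $h'(p)=-mE[s_{j+1}-s_j]$ with $j\sim\Bin(m-1,q)$. The binomial score has variance $(m-1)/(pq)$, so differentiating again gives $|h''(p)|\le(4m/N)\sqrt{m/(pq)}$. $\hfill\square$

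On the $d$-regular tree, let $r(p)$ be the probability that a given edge at the root starts an infinite retained path. Define
\[
b(p)=\tfrac12E(D-2)_+,\qquad D\sim\Bin(d,r(p)).
\]
Both $r$ and $b$ vanish on $[0,p_c]$ and increase strictly on $[p_c,1]$.

\begin{lemma}\label{lem:excess}
For $0\le p<1$, $\Psi(G_0,G_1)\to b(p)$ in probability and in mean.
\end{lemma}
\textit{Proof:} Write $F=F_1$, and let $\Gamma_x$ be the component of node $x$ in $F$. Then
\[
\rk(F)=\sum_x\big(\tfrac12\deg_F(x)-1+1/v(\Gamma_x)\big).
\]
Tree components contribute zero, so components with at most $k$ nodes contribute $O(1)$ in expectation. Letting $N\to\infty$ and then $k\to\infty$, we see that $E\,\rk(F)/N$ converges to $E[\frac12\deg(\text{root})-1;\,M=\infty]$, computed for the retained subgraph of the tree.

Put $z=(1-r)^{d-1}$, so that $r=p(1-z)$ and $drz=P(D=1)$. The limit equals
\[
\tfrac12dp(1-z^2)-P(D\ge1)=\tfrac12ED+\tfrac12P(D=1)-P(D\ge1)=b(p).
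\]
By Lemma \ref{lem:stable}, $\rk(F)/N\to b(p)$ in probability.

The subgraph $F^\circ$ is common to $G_0$ and $G_1$. For every $k$ it has at most $N/k+\sum_{j\le k}\xi_j(G_0)$ components. So $e(F^\circ)-v(F^\circ)=\rk(F)-o_p(N)$, and $\Psi\ge b(p)-o_p(1)$.

For the reverse inequality, fix $\epsilon>0$. Let $\mathcal F$ be the set of isomorphism classes on $N$ nodes with maximum degree at most $d$ and cycle rank at most $(b(p)+\epsilon)N$. Choosing an unlabeled spanning forest, then the stubs of the remaining edges, and then their pairing gives
\[
|\mathcal F|\le4^N2^{2m}(2m)^{(b(p)+\epsilon)N}\le C^NN^{(b(p)+\epsilon)N}.
\]
Under $\pi$, the expected number of copies of a multigraph with $s\le N$ nodes and $j\le m$ edges is at most
\[
\frac{N^s(d!)^s}{\prod_{i<j}(2m-1-2i)}\le C^NN^{s-j},
\]
because the denominator is at least $(m)_j\ge(m/e)^j$. A fixed network $g$ has at most $2^{N+m}$ subgraphs. Hence, uniformly in $g$,
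\[
\pi\{g':\Psi(g,g')\ge b(p)+2\epsilon\}\le C^NN^{-(b(p)+2\epsilon)N}.
\]
Given $[F]=\phi$, the classes $[G_0]$ and $[G_1]$ are independent. Also $P([F]=\phi,[G_1]\in\cdot)\le P([G_1]\in\cdot)$. So the last bound also applies to $P(\Psi\ge b(p)+2\epsilon,\,[F]=\phi)$ for each $\phi$. Summing over $\mathcal F$ gives
\[
P(\Psi\ge b(p)+2\epsilon)\le P([F]\notin\mathcal F)+C^NN^{-\epsilon N}\to0 .
\]
Since $\Psi$ is bounded, it also converges in mean. $\hfill\square$

Lemma \ref{lem:excess} gives consistency, but it does not control the slope of $E_p\Psi$ on the scale $(NT)^{-1/2}$. We obtain that control by adding noise. For $0\le s\le1$, let $G_1^{(s)}$ result from $G_1$ by one further TCM step with persistence $s$. The next lemma shows that the two steps act on the mean of $\Psi$ almost as one step with persistence $ps$.

\begin{lemma}\label{lem:twostep}
There is a $d$-Lipschitz function $b_N$ on $[0,1]$ such that, for all $p,s\in[0,1]$,
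\[
\big|E_p\Psi(G_0,G_1^{(s)})-b_N(ps)\big|\le\frac{4(1+\log m)}N .
\]
\end{lemma}
\textit{Proof:} Two pairings divide the stubs into alternating cycles, with a shared edge forming a trivial cycle. The cycle lengths determine the orbit of the pair under simultaneous permutations of the stubs. One switch in the second pairing merges any two cycles. Applying a common uniform permutation shows that a merger changes the orbit average of $\Psi$ by at most $2/N$.

Let $a_j$ be the average of $\Psi$ over the orbit with $j$ trivial cycles and one cycle through all remaining stubs, if there are any. Then $|a_{j+1}-a_j|\le2/N$. So $b_N(x)=Ea_{\Bin(m,x)}$ is Lipschitz with constant $2m/N=d$.

Let $J$ be the set of edges of $G_0$ retained in both steps, so that $|J|\sim\Bin(m,ps)$. Let $n^*$ be the number of alternating cycles of $(G_0,G_1^{(s)})$ on the stubs outside $J$. The law of this pair of networks is permutation invariant, and hence uniform on each orbit. Merging the $n^*$ cycles gives
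\[
\big|E\Psi(G_0,G_1^{(s)})-Ea_{|J|}\big|\le2En^*/N .
\]

Divide the stubs outside $J$ into two classes, according to whether they were last paired in the first or the second step. Given $G_0$, $J$ and the classes, $G_1^{(s)}$ pairs each class uniformly and independently. Reveal these pairs one at a time. An unpaired stub is one end of an alternating path, and it closes a cycle only if it is paired with the other end. When $2i$ stubs remain in its class, this has probability at most $1/(2i-1)$. Thus $En^*\le2\sum_{i\le m}1/(2i-1)\le2(1+\log m)$. $\hfill\square$

We now define the estimator. Put
\[
S(G_0,G_1)=\int_0^1E\big[\Psi(G_0,G_1^{(s)})\mid G_0,G_1\big]\,ds,\qquad h_N(p)=E_pS(G_0,G_1).
\]
The statistic $S$ depends only on $[G_0]$ and $[G_1]$, and $h_N$ is a known polynomial. Let $\hat p$ be a point of $I$ at which $h_N$ is closest to $\bar S=T^{-1}\sum_{t=1}^TS(G_{t-1},G_t)$.

\begin{theorem}\label{thm:above}
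Let $d\ge3$ and let $I\subset(p_c,1)$ be a closed interval of positive length. There are $c,C,N_0>0$, depending only on $d$ and $I$, such that for all $N\ge N_0$ and all $T\ge1$,
\[
\frac c{NT}\le\mathcal R_{N,T}(I)\le\sup_{p\in I}E_p(\hat p-p)^2\le\frac C{NT}.
\]
The lower bound holds even when node identities are observed.
\end{theorem}
\textit{Proof:} Lemma \ref{lem:twostep} with $s=1$ and Lemma \ref{lem:excess} give $b_N\to b$ on $[0,1)$. By the Lipschitz bound, the convergence is uniform on compact subsets. Put $\tilde h_N(p)=p^{-1}\int_0^pb_N(x)\,dx$. Uniformly on $I$,
\[
\tilde h_N'(p)=\frac1{p^2}\int_0^p\big(b_N(p)-b_N(x)\big)\,dx\ \longrightarrow\ \frac1{p^2}\int_0^p\big(b(p)-b(x)\big)\,dx\ \ge\ p_c\,b(\min I)>0 .
\]
Moreover, $|\tilde h_N''|\le C$ on $[p_c,1]$, and $|h_N-\tilde h_N|\le C(\log N)/N$ by Lemma \ref{lem:twostep}.

The statistic $S$ is stable, because a transposition applied to $G_1$ can be applied to the whole added step. So Lemma \ref{lem:stable} gives $|h_N''|\le C\sqrt N$ on a neighborhood of $I$. Taking a difference quotient of $h_N-\tilde h_N$ with increment $\delta=N^{-3/4}$, we get
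\[
\sup_I|h_N'-\tilde h_N'|\le\frac{C\log N}{N\delta}+C\delta\sqrt N\to0 .
\]
Hence $h_N'\ge c$ on $I$ for large $N$, and $|\hat p-p|\le|\bar S-h_N(p)|/c$. The mean of $\bar S$ is exactly $h_N(p)$. Its variance is at most $C/(NT)$ by Lemmas \ref{lem:time} and \ref{lem:stable}. This proves the upper bound.

The labeled process can be generated from $mT$ independent Bernoulli$(p)$ trials and further randomness that does not depend on $p$. For $p,p'\in I$, the Kullback--Leibler divergence between its two laws is therefore at most $CmT(p-p')^2$. Take $|p-p'|$ to be a small multiple of $(mT)^{-1/2}$. Pinsker's inequality and the two-point argument in the proof of Theorem \ref{thm:below} give the lower bound. $\hfill\square$

\textit{Remark:} Taking $T=1$ settles the corresponding testing problem away from the critical point. For $p_c<p<1$, Lemma \ref{lem:excess} distinguishes two unlabeled correlated regular networks from two independent ones with vanishing error. For $p<p_c$, Theorem \ref{thm:below} shows that no test does so.

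\section{Reproductive Number for the SIR Process}

Consider a discrete-time SIR process with known transmission probability $\beta\in(0,1)$ and known recovery probability $\gamma\in(0,1)$. For common degree $d$, the early-stage reproductive number of \cite[Proposition 4.1]{le} reduces to
\[
R_*(p)=\frac{\beta\,[d-\gamma-d(1-\gamma)p]}{\gamma\,[1-p(1-\beta)(1-\gamma)]}.
\]

\begin{proposition}
The minimax rates in Theorems \ref{thm:below} and \ref{thm:above} also hold, under the same hypotheses, for estimating $R_*(p)$ from anonymized snapshots. The constants depend in addition on $\beta$ and $\gamma$.
\end{proposition}
\textit{Proof:} We have
\[
R_*'(p)=\frac{\beta(1-\gamma)\,[(d-\gamma)(1-\beta)-d]}{\gamma\,[1-p(1-\beta)(1-\gamma)]^2},
\]
which is continuous and negative on $[0,1]$. So $R_*$ and its inverse are Lipschitz. After projection onto the relevant range, an estimator of either quantity gives an estimator of the other with the same order of risk. $\hfill\square$

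The loss can affect the qualitative prediction. Take $d=3$, $\gamma=1/2$ and $\beta=7/33$, so that $R_*(p)=7(5-3p)/(33-13p)$. Then $R_*(0.2)=77/76>1$ and $R_*(0.3)=287/291<1$. Two labeled snapshots separate these models with vanishing error. With two anonymized snapshots, (\ref{eq:tv}) shows that the two error probabilities of every test sum to more than $0.82$ for large $N$. By contiguity, no fixed number of further snapshots makes both errors tend to zero.

\section{Discussion and Conclusion}

On regular networks, the value of node identities changes abruptly at $p=1/(d-1)$. Above this point the retained edges form a giant component, and withholding identities costs at most a constant factor in mean squared error. Below it the retained edges form small components, nearly all of them trees, and the list of these trees says asymptotically nothing about the network that produced it. Only the short cycles remain informative. A study of rapidly changing contacts with a fixed number of snapshots therefore cannot make up for fresh pseudonyms by enrolling more participants.

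Several questions remain open. We have not treated the critical point. Below the threshold we let $N\to\infty$ with $T$ fixed, and we do not know how fast $T$ may grow before the rate $T^{-1/2}$ can be beaten. Above the threshold our estimator requires exhaustive search, and we do not know whether an efficient consistent estimator exists. Finally, our lower bound uses regularity in an essential way, since it makes the number of copies of each small tree nearly deterministic. With unequal degrees these numbers fluctuate and may carry additional information, as they do for Erd\H{o}s--R\'enyi graphs \cite{mwxy}.

\end{document}
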